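\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\title{The Cost of Tuning Primal-Dual Weights:\\
Worst-Case Optimality of Grid Search\\ among Deterministic Splitting Methods}
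\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual splitting methods attain their best worst-case guarantees when
certain weights equal ratios of norms of the unknown dual and primal solutions.
We determine the cost of not knowing these weights for general convex problems
in Hilbert space with $n$ blocks, one weight per block, and solution norms
bounded by $R$. With the right weights, $O(n/\varepsilon)$ proximal steps and
matrix-vector products give relative accuracy $\varepsilon$. For fixed $n$,
large $R$ and small $\varepsilon$, we prove that a deterministic method without
this information needs $\Theta(\varepsilon^{-1}(\log R)^n)$ such operations in
the worst case before any of its iterates is equally accurate. Grid search
attains this order, so no deterministic adaptive rule improves on it by more
than a factor depending on $n$. The hard instances are linear programs with a
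unique primal-dual solution. A method that must return a single point needs
$\Theta(R/\varepsilon)$ operations, even if it is randomized and only has to
succeed with probability above $1/2$. This is the cost of setting all weights to
one. We also find the optimal exponent of $R$ for every fixed number of returned
points, and extend the deterministic bounds to the residuals of monotone
inclusions.
\end{abstract}

\section{Introduction}

Let $\cH_i$ and $\cH_i'$, $i=1,\ldots,n$, be real Hilbert spaces and let
$G_i:\cH_i\to\cH_i'$ be bounded linear operators. We study the problem
\begin{equation}\label{probOpt}
F^*=\min_{z\in\cH_1\times\cdots\times\cH_n}\;
f(z_1,\ldots,z_n)+\sum_{i=1}^n g_i(G_iz_i),
\end{equation}
where $f$ and the $g_i$ are closed, proper and convex. Its optimality conditions
are a special case of the inclusion
\begin{equation}\label{probMono}
0\in Az+\big(G_1^*B_1G_1z_1\times\cdots\times G_n^*B_nG_nz_n\big)
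\end{equation}
with maximal monotone operators $A$ and $B_i$. Splitting methods solve such
problems by combining proximal steps on the individual terms with
multiplications by $G_i$ and $G_i^*$. Examples are the alternating direction
method of multipliers (ADMM), the primal-dual hybrid gradient method~\cite{CP},
and projective splitting~\cite{CE,JE}.

Much effort has gone into freeing these methods from prior knowledge of the
problem. Johnstone and Eckstein~\cite{JE} gave a projective splitting method
that needs neither the norms $\|G_i\|$ nor any Lipschitz constant; see
also~\cite{MP,LanLi}. A parameter that remains is the weight of the primal
variables relative to the dual ones. In the experiments of~\cite{JE}, this
weight was selected by trying thirteen powers of ten, and the same was done for
every competing method. Block-diagonal metrics, as in~\cite{PC} or the
variable-metric extension in~\cite{JE}, bring one such weight per block.

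The standard complexity estimates show why the weight matters. Let $n=1$ and
$\|G_1\|\le1$, and let $D$ and $W$ be the distances from the starting point to a
primal and a dual solution. After $k$ iterations with weight $\gamma$, the usual
error bound is of order
\begin{equation}\label{eqStandard}
\frac{\gamma D^2+\gamma^{-1}W^2}{k};
\end{equation}
see for example~\cite{CP,HY}. The choice $\gamma=W/D$ gives the order $DW/k$,
which cannot be improved~\cite{Nem,OX}. But $W/D$ depends on the solution. Many
rules therefore adjust the weight during the run, using residual
balancing~\cite{HYW,Goldstein,Wohlberg}, spectral estimates~\cite{XFG}, observed
displacements~\cite{PDLP}, observed convergence rates~\cite{Fercoq}, or online
learning~\cite{ZGU}. Wohlberg~\cite{Wohlberg} points out that the proper target
for residual balancing itself involves the unknown solution, and the recent
work~\cite{ALiA} notes that ADMM still lacks a fully adaptive penalty rule with
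a general guarantee. The method of~\cite{LanLi} attains the optimal order, but
takes a diameter as input.

It is thus natural to ask whether some adaptive rule achieves the tuned
guarantee on all convex problems, or at least achieves it more cheaply than a
search over a grid. Lower bounds such as~\cite{Nem,OX} do not answer this
question, because they hold even when $D$ and $W$ are known, and the residual
lower bound of~\cite{Chen} is for a fixed penalty. The closest earlier work is
that of Carmon and Hinder~\cite{CH} on the \emph{price of adaptivity} in
stochastic optimization; see also~\cite{AK}. They show that uncertainty about
the distance to a solution and the gradient bound has an unavoidable cost, which
is polynomial when both are uncertain. We adopt their point of view. Their lower
bounds rest on sampling noise, whereas our oracles are exact. The cost of a
different unknown, the angles between two subspaces, is studied
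in~\cite{Angles}.

\subsection{Intuition and contributions: basic idea}

Consider scalar variables tied together by the equations
$\xi=a_1=a_2=\cdots=a_T$, which are assigned alternately to two operators, and
the objective $-\lambda\min\{\xi,\delta\}$. One may think of a rope that is
pulled at one end with force $\lambda$ over a distance of at most $\delta$. If
the far end is free, the rope moves without tension. Then
$D\approx\delta\sqrt T$ and $W=0$. If the far end is fixed by the equation
$a_T=0$, the rope is under tension and does not move. Then $D=0$ and
$W\approx\lambda\sqrt T$. The two problems call for opposite extremes of the
weight. Yet a method that uncovers one link per evaluation cannot tell them
apart before it reaches the far end.

This defeats a method that must commit to one answer. It does not defeat a
method that may offer many, because one exploration of the rope serves all
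weights. To show that each weight needs its own work, we use a bundle of ropes,
with one rope for each point of a logarithmic grid of weights. A method can pull
on any linear combination of them. We answer its queries so that each one
lengthens the bundle by one link in a single direction. After $N$ queries to a
bundle of $Q$ ropes, a typical rope has therefore been explored only to a depth
of about $N/Q$.

It remains to make every rope matter. We attach the ropes to the vertices of a
simplex and reward each vertex by the logarithms of the displacements that it
causes. After the method has stopped, we select a poorly explored vertex and tie
down all its rivals with an equal or better reward. The norms of the resulting
solution match the selected grid point, and accuracy $\varepsilon$ requires a
depth of order $1/\varepsilon$ near that point. Hence $N$ must be of order
$Q/\varepsilon$.

\subsection{Summary of Contributions}

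We measure objective error plus infeasibility relative to the size of a
primal-dual solution, so that a method with ideal weights reaches accuracy
$\varepsilon$ in $O(1/\varepsilon)$ iterations. For solution norms bounded by
$R$, and with the constants below depending on $n$, we prove the following.
\begin{itemize}
\item For large $R$ and small $\varepsilon$, deterministic methods need
$\Theta(\varepsilon^{-1}(\log R)^n)$ evaluations, even if their best iterate is
identified at no charge (Theorem~\ref{thmMain}). Grid search attains this order.
We make no linear-span assumption. The lower bound holds when $G_i=I$ and
proximal steps are counted, and also when $f$ and the $g_i$ are known and only
products with $G_i$ and $G_i^*$ are counted.
\item For fixed $M$ and large $R$, a method that returns only $M$ points needs
$\Theta(\varepsilon^{-1}R^{1/q})$ evaluations, where $q=\lfloor M^{1/n}\rfloor$
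and the constants also depend on $M$. This is the cost of the largest square
grid with at most $M$ points. The bound covers randomized methods with success
probability above $M/(q+1)^n$ (Corollary~\ref{corList}).
\item The bounds of Theorem~\ref{thmMain} also hold for the primal and dual
residuals of~\eqref{probMono} (Theorem~\ref{thmMono}).
\end{itemize}
These are worst-case statements for problems of unrestricted dimension, without
strong convexity or a uniform error bound. They do not say that adaptive rules
are ineffective on particular classes of problems.

\section{Mathematical Preliminaries}

\subsection{Notation}

The indicator function of a set $C$ is $\iota_C$, and $e_j$ denotes a standard
basis vector. We write $Gz=(G_iz_i)_i$ and $g(x)=\sum_ig_i(x_i)$. For
$s\in\Z^n$, the coordinate sum is $\bar s=\sum_is_i$. Distances are measured
from the origin, which plays the role of the starting point.

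\subsection{Main Assumptions Regarding Problem~\eqref{probOpt}}

The \emph{Kuhn-Tucker set} of~\eqref{probMono} is
\[
\cS=\big\{(z,w)\;\big|\;w_i\in B_i(G_iz_i),\ i=1,\ldots,n,\ \ -G^*w\in Az\big\}.
\]
For problem~\eqref{probOpt} we take $A=\partial f$ and $B_i=\partial g_i$. Given
$p^*=(z^*,w^*)\in\cS$, put
\[
D_i=1+\|z_i^*\|,\qquad W_i=1+\|w_i^*\|.
\]
We call $p^*$ \emph{$R$-bounded} if $D_i\le R$ and $W_i\le R$ for all $i$. The
\emph{ideal weights} $W_i/D_i$ then lie in $[1/R,R]$.

\begin{assumption}\label{assMain}
We have $\|G_i\|\le1$ for all $i$, and $\cS$ contains an $R$-bounded point.
\end{assumption}

The normalization of the $G_i$ is known to the method, so our lower bounds are
not caused by unknown operator norms.

\subsection{The Error Measure}

A \emph{candidate} is a pair $(z,x)$, in which $x_i$ approximates $G_iz_i$. Let
$u_i=x_i-G_iz_i$. The error of the candidate relative to $p^*$ is
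\begin{equation}\label{defErr}
\err(z,x)=\frac{f(z)+g(x)-F^*+2\sum_iW_i\|u_i\|}{\sum_iD_iW_i}.
\end{equation}
This is the penalized objective error familiar from the analysis of ADMM. It
controls both optimality and feasibility.

\begin{lemma}\label{lemErr}
If $\err(z,x)\le\varepsilon$, then $|f(z)+g(x)-F^*|$ and $\sum_iW_i\|u_i\|$ are
both at most $\varepsilon\sum_iD_iW_i$.
\end{lemma}
\begin{proof}
The subgradient inequalities at $p^*$ give
\[
f(z)+g(x)-F^*\ge\ip{-G^*w^*}{z-z^*}+\ip{w^*}{x-Gz^*}
=\ip{w^*}{u}\ge-\sum_iW_i\|u_i\|.
\]
Hence the numerator of~\eqref{defErr} dominates both quantities.
\end{proof}

\subsection{A Generic Splitting Method}

An \emph{evaluation} is one of the following: a product with some $G_i$ or
$G_i^*$; a proximal step on some $g_i$ with any positive stepsize; or a proximal
step on $f$ with any positive stepsize for each block. A \emph{method with
budget $N\ge1$} makes at most $N$ evaluations and returns at most $N$
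candidates, for instance all its iterates. It may know $n$, $R$ and
$\varepsilon$. In a deterministic method, the queries and candidates are
arbitrary functions of the earlier answers. A randomized method may also use a
random seed, and we assume that its rules are measurable.

We prove the main lower bound in two settings, each of which gives the method
extra information.
\begin{enumerate}
\item[(I)] Every $G_i$ is the identity and $f$ is known. Only proximal steps on
the $g_i$ are counted.
\item[(II)] The functions $f$ and $g_i$ are known, and each $G_i$ is unitary.
Only products with $G_i$ and $G_i^*$ are counted.
\end{enumerate}
Setting (I) is that of Douglas-Rachford splitting and ADMM. In setting (II),
function values, forward steps and proximal steps in arbitrary variable metrics
are all free.

\section{The Grid Search Algorithm}

\subsection{A Method with Fixed Weights}

We first record the guarantee that tuning provides. For
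$\gamma\in(0,\infty)^n$ and $p=(z,w)$, define
\[
\Gamma p=\big((\gamma_iz_i)_i,(w_i/\gamma_i)_i\big),\qquad
\cG p=(G^*w,-Gz),\qquad
\cM p=Az\times\textstyle\prod_iB_i^{-1}w_i .
\]
Let $\|p\|_\gamma^2=\ip{p}{\Gamma p}$ and
$\|\br\|_*^2=\ip{\br}{\Gamma^{-1}\br}$. The operator $\cM+\cG$ is monotone with
zero set $\cS$, and $\|\cG p\|_*\le\|p\|_\gamma$.

Algorithm~\ref{algFixed} is the fast extragradient method of Lee and
Kim~\cite{LeeKim}, in the composite form of~\cite{COZ}, applied to $\cM+\cG$. By
Moreau's identity, an iteration takes at most $5n+1\le6n$ evaluations. We
include the known potential argument for completeness.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Anchored splitting with fixed weights $\gamma$.}\label{algFixed}
$p^0=0$, $\br^0=0$\;
\For{$k=0,1,\ldots$}{
$\beta=k/(k+1)$, \quad $\hat p=\beta(p^k-\Gamma^{-1}\br^k)$\;
$p^{k+1}=(I+\Gamma^{-1}\cM)^{-1}(\beta p^k-\Gamma^{-1}\cG\hat p)$\;
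$\br^{k+1}=\Gamma(\beta p^k-p^{k+1})+\cG(p^{k+1}-\hat p)$\;
}
\end{algorithm}

For $k\ge1$ we have $\br^k\in(\cM+\cG)p^k$. Writing $p^k=(z,w)$ and
$\br^k=(v,u)$, we take as the $k$th candidate $(z,x)$ with $x=Gz+u$. Then
$w_i\in B_ix_i$ and $v-G^*w\in Az$.

\begin{lemma}\label{lemFixed}
Suppose Assumption~\ref{assMain} holds, $p^*\in\cS$, and each $\gamma_i$ is
within a factor $t\ge1$ of $W_i/D_i$. Then for every $k\ge1$,
\begin{equation}\label{eqResBound}
\sum_i\big(D_i\|v_i\|+W_i\|u_i\|\big)\le\frac{4t}{k}\sum_iD_iW_i .
\end{equation}
For problem~\eqref{probOpt}, we also have $\err(z,x)\le5t/(2k)$.
\end{lemma}
\begin{proof}
Let $\mathbf{s}=\Gamma(\beta p^k-p^{k+1})$. Then
$\|\br^{k+1}-\mathbf s\|_*\le\|p^{k+1}-\hat p\|_\gamma=\|\beta\br^k-\mathbf s\|_*$.
Squaring and multiplying by $(k+1)^2/2$ yields
\[
\tfrac{(k+1)^2}{2}\|\br^{k+1}\|_*^2-\tfrac{k^2}{2}\|\br^k\|_*^2
\le\ip{(k+1)\br^{k+1}-k\br^k}{kp^k-(k+1)p^{k+1}}.
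\]
For $V_k=\frac{k^2}{2}\|\br^k\|_*^2+k\ip{\br^k}{p^k}$, this gives
\[
V_{k+1}-V_k\le-k(k+1)\ip{\br^{k+1}-\br^k}{p^{k+1}-p^k}\le0 .
\]
Hence $V_k\le0$. It follows that for every $p'$,
\begin{equation}\label{eqGap}
\ip{\br^k}{p^k-p'}\le-\tfrac k2\|\br^k\|_*^2+\|\br^k\|_*\|p'\|_\gamma
\le\frac{\|p'\|_\gamma^2}{2k}.
\end{equation}
For $p'=p^*$ the left side is nonnegative, so $\|\br^k\|_*\le2\|p^*\|_\gamma/k$.
Since $\gamma_iD_i^2$ and $W_i^2/\gamma_i$ are at most $tD_iW_i$, the
Cauchy-Schwarz inequality gives~\eqref{eqResBound}.

For~\eqref{probOpt}, convexity gives
$f(z)+g(x)-F^*\le\ip{v}{z-z^*}+\ip{u}{w}$. Take $p'=(z^*,w')$ with
$w_i'=-2W_iu_i/\|u_i\|$, or $w_i'=0$ if $u_i=0$. The numerator
of~\eqref{defErr} is then at most $\ip{\br^k}{p^k-p'}$, and
$\|p'\|_\gamma^2\le5t\sum_iD_iW_i$. Now apply~\eqref{eqGap}.
\end{proof}

\subsection{Searching over the Weights}

For an integer $q\ge1$, \emph{grid search} runs Algorithm~\ref{algFixed} for
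$\lceil5R^{1/q}/(2\varepsilon)\rceil$ iterations with each of the $q^n$ vectors
\[
\gamma\in\big\{R^{(2j-1-q)/q}\;\big|\;j=1,\ldots,q\big\}^n,
\]
and returns the last candidate of each run. Every number in $[1/R,R]$ is within
a factor $R^{1/q}$ of a grid value. By Lemma~\ref{lemFixed}, for each
$R$-bounded $p^*\in\cS$ one of these candidates has error at most $\varepsilon$.
For $\varepsilon\le1$ the number of evaluations is at most
\begin{equation}\label{eqGridCost}
21\,n\,q^nR^{1/q}/\varepsilon .
\end{equation}
A single run with the ideal weights needs at most $21n/\varepsilon$.

\section{Complexity Analysis}

\subsection{Main Result}

\begin{theorem}\label{thmMain}
Let $n\ge1$, $R\ge3\cdot16^n$ and $0<\varepsilon\le1/(576n)$.
\begin{enumerate}
\item Under Assumption~\ref{assMain}, grid search with
$q=\lceil(\log_2R)/n\rceil$ uses at most
\[
\frac{21n}{\varepsilon}\left(\frac{4\log_2R}{n}\right)^{n}
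\]
evaluations. For each $R$-bounded $p^*\in\cS$, one of its candidates has error
at most $\varepsilon$.
\item Consider a deterministic method, in either setting \textup{(I)} or
setting \textup{(II)}, with budget
\begin{equation}\label{eqLower}
N<\frac{1}{1152\,n^2\varepsilon}
\left(1+\left\lfloor\frac{\log_2(R/3)}{4n}\right\rfloor\right)^{n}.
\end{equation}
Then there is an instance of~\eqref{probOpt} that satisfies
Assumption~\ref{assMain}, has a unique Kuhn-Tucker point, and on which every
candidate of the method has error greater than $\varepsilon$. The instance has a
linear objective, linear equations, and finitely many linear inequalities.
\end{enumerate}
\end{theorem}

For fixed $n$, both bounds are of order $\varepsilon^{-1}(\log R)^n$. For
$R=3\cdot16^n$, the lower bound is $2^n/(1152n^2\varepsilon)$, although the
ideal weights solve the same instance in $21n/\varepsilon$ evaluations. The cost
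of tuning can thus be exponential in the number of weights.

Part 1 follows from~\eqref{eqGridCost}, because $q\le2(\log_2R)/n$ and
$R^{1/q}\le2^n$. Before proving part 2, we outline the argument.
Section~\ref{secNetworks} describes subspaces that behave like a bundle of
ropes. Lemma~\ref{lemResist} shows that such a subspace can be built while the
method runs, at one link per query, with the condition at the far end left
undecided. Lemma~\ref{lemAverage} finds a grid point near which little has been
explored. We then choose the far-end condition so that this point is the one
that matters.

\subsection{Preliminary Lemmas}\label{secNetworks}

Let $J$ be a finite set, let $\cK=\ell^2$, and let
$\cH=\R^J\oplus\cK\oplus\cK$. We call $\xi$ the \emph{port component} of
$(\xi,a,b)\in\cH$. Define the subspaces
\[
\cU^\pm=\{(\xi,\pm a,a)\mid\xi\in\R^J,\ a\in\cK\}.
\]
A \emph{network} is a finite sequence of \emph{links} $(d_t,\kappa_t)$,
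$t=1,\ldots,T$, where the $d_t\in\R^J$ are unit vectors and the
$\kappa_t\in\cK$ are orthonormal. We call $d_t$ the direction of the link. Let
$\cK_t=\spn\{\kappa_1,\ldots,\kappa_t\}$. Define linear maps $F_t:\R^J\to\cH$
and vectors $c_t^\pm$ by $F_0\xi=(\xi,0,0)$ and
\begin{equation}\label{defF}
F_t\xi=F_{t-1}\xi+\ip{d_t}{\xi}\big((0,0,\kappa_t)-F_{t-1}d_t\big),
\qquad
c_t^\pm=F_{t-1}d_t\pm(0,\kappa_t,0).
\end{equation}
Thus $F_t$ replaces the image of $d_t$ by a new unit vector. This is the cascade
of rank-one delays that underlies Blaschke-Potapov products~\cite{Potapov}. Put
\[
\cV^\pm=\spn\{c_1^\pm,\ldots,c_T^\pm\}
+\{(0,\kappa,\mp\kappa)\mid\kappa\perp\cK_T\},
\]
and define $\Phi^\pm:\R^J\to\cU^\pm$ by
\[
\Phi^\pm\xi=\Big(\xi,\ \pm\sum_t\ip{d_t}{\xi}\kappa_t,\
\sum_t\ip{d_t}{\xi}\kappa_t\Big).
\]

\begin{lemma}\label{lemDecomp}
The map $F_T$ is an isometry, and $\cH=\cV^+\oplus\cV^-\oplus\ran F_T$ is an
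orthogonal decomposition. Moreover, for all $\xi\in\R^J$,
\begin{equation}\label{eqPhi}
\Phi^\pm\xi-F_T\xi\in\cV^\pm,\qquad
\|\Phi^\pm\xi\|^2=\|\xi\|^2+2\sum_t\ip{d_t}{\xi}^2 .
\end{equation}
\end{lemma}
\begin{proof}
By induction, $F_t$ is an isometry into $\R^J\oplus\{0\}\oplus\cK_t$, and
\[
\ran F_{t-1}\oplus\R(0,\kappa_t,0)\oplus\R(0,0,\kappa_t)
=\R c_t^+\oplus\R c_t^-\oplus\ran F_t
\]
with orthogonal summands. Iterating this identity decomposes
$\R^J\oplus\cK_T\oplus\cK_T$. Its orthogonal complement splits into the vectors
$(0,\kappa,-\kappa)$ and $(0,\kappa,\kappa)$ with $\kappa\perp\cK_T$.
Summing~\eqref{defF} over $t$ gives
$\Phi^\pm\xi=F_T\xi+\sum_t\ip{d_t}{\xi}c_t^\pm$. The norm formula follows from
the definition of $\Phi^\pm$.
\end{proof}

The condition at the far end is a subspace $\Lambda\subseteq\R^J$, which we call
the \emph{load}. It determines the complementary subspaces
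\[
\cV_\Lambda=\cV^+\oplus F_T\Lambda,\qquad
\cV_\Lambda^\perp=\cV^-\oplus F_T\Lambda^\perp .
\]

\begin{lemma}\label{lemPorts}
For every network and load $\Lambda$, the following hold.
\begin{enumerate}
\item $\cU^+\cap\cV_\Lambda=\Phi^+\Lambda$ and
$\cU^-\cap\cV_\Lambda^\perp=\Phi^-\Lambda^\perp$.
\item Let $\zeta=\zeta^++\zeta^-$ with $\zeta^\pm\in\cV^\pm$, let $\xi$ be its
port component, and let $j\in J$. If $\zeta\in\cU^+$, then
$|\xi_j|\le\|\Phi^-e_j\|\,\|\zeta^-\|$. If $\zeta\in\cU^-$, then
$|\xi_j|\le\|\Phi^+e_j\|\,\|\zeta^+\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inner product of a vector in $\cU^+$ and a vector in $\cU^-$ equals the
inner product of their port components. Also, \eqref{eqPhi} shows that
$\Phi^-e_j\perp\cV^+$. For $\zeta\in\cU^+$ we thus have
$\xi_j=\ip{\Phi^-e_j}{\zeta}=\ip{\Phi^-e_j}{\zeta^-}$. The other case of part 2
is symmetric.

The inclusions ``$\supseteq$'' in part 1 follow from~\eqref{eqPhi}. Conversely,
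let $\zeta\in\cU^+\cap\cV_\Lambda$ have port component $\xi$. Since
$\zeta\perp\Phi^-\Lambda^\perp$, we have $\xi\in\Lambda$. Hence
$\zeta-\Phi^+\xi=(0,a,a)$ lies in $\cV_\Lambda$ and is orthogonal to $\cV^-$.
This gives $a\in\cK_T$ and $\ip{a}{\kappa_t}=\ip{F_{t-1}d_t}{(0,a,a)}$ for all
$t$. The right side vanishes if $a\perp\cK_{t-1}$, so $a=0$ by induction. The
second identity is proved in the same way.
\end{proof}

\subsection{Two Technical Lemmas}

The first lemma provides a resisting oracle in the tradition of~\cite{Nem}. In
setting (I), a \emph{realization} of $\cV_\Lambda$ in block $i$ is the pair
$g_i=\iota_{\cV_\Lambda}$, $G_i=I$. In setting (II), it consists of the fixed
function $g_i=\iota_{\cK\oplus\{0\}}$ on $\cK\oplus\cK$ and a unitary operator
$G_i:\cH\to\cK\oplus\cK$ with $G_i\cV_\Lambda=\cK\oplus\{0\}$. In both settings
$g_i\circ G_i=\iota_{\cV_\Lambda}$, and
\begin{equation}\label{eqDist}
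\|x_i-G_iz_i\|\ge\dist(z_i,\cV_\Lambda)\qquad\text{for all }x_i\in\dom g_i .
\end{equation}
Since $G_i$ is unitary, we identify a multiplier $w_i$ with $G_i^*w_i\in\cH$.

\begin{lemma}\label{lemResist}
Starting from the empty network, one can perform any finite sequence of the
following operations, appending at most one link in each:
\begin{enumerate}
\item[\textup{(a)}] split a given $\zeta\in\cH$ as $\zeta^++\zeta^-$, where
$\zeta^\pm\in\cV^\pm$ for the resulting network and for all later ones;
\item[\textup{(b)}] append a link with a given direction;
\item[\textup{(c)}] answer a counted evaluation for the block.
\end{enumerate}
For the final network and every load $\Lambda$, some realization of
$\cV_\Lambda$ agrees with all the answers.
\end{lemma}
\begin{proof}
We maintain a finite-dimensional subspace $E$ with
$\cK_T\subseteq E\subset\cK$. A \emph{fresh} vector is a unit vector orthogonal
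to $E$, and it is added to $E$ once chosen. Every new link uses a fresh
$\kappa_t$. This defines (b).

To split $\zeta=(\xi,a,b)$, first add $a$ and $b$ to $E$. If $F_T^*\zeta\ne0$,
append a link with direction $d=F_T^*\zeta/\|F_T^*\zeta\|$. By~\eqref{defF},
\[
F_{T+1}^*\zeta=F_T^*\zeta+\big(\ip{\kappa_{T+1}}{b}-\ip{d}{F_T^*\zeta}\big)d=0 .
\]
In either case Lemma~\ref{lemDecomp} now gives $\zeta=\zeta^++\zeta^-$. Here
$\zeta^\pm$ is a combination of the current $c_t^\pm$ and of a vector
$(0,\kappa,\mp\kappa)$, where $\kappa\in E$ is orthogonal to all current
$\kappa_t$. Later links use vectors orthogonal to $E$, so $\zeta^\pm$ stays in
$\cV^\pm$. This gives (a).

In setting (I), a proximal step on $g_i$ is the projection onto $\cV_\Lambda$,
whatever the stepsize. We split the query and answer $\zeta^+$, which is correct
for every load.

In setting (II), we maintain isometries $G^\pm$ from subspaces of
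$\cV^\pm\cap(\R^J\oplus E\oplus E)$ into $\cK$. To answer a request for
$G_i\zeta$, split $\zeta$, extend $G^\pm$ isometrically to $\zeta^\pm$, and
return $(G^+\zeta^+,G^-\zeta^-)$. Now consider a request for $G_i^*(y^+,y^-)$.
For each sign with $y^\pm\notin\ran G^\pm$, take a fresh $\kappa$ and let
$G^\pm$ map $(0,\kappa,\mp\kappa)/\sqrt2$ to the normalized component of $y^\pm$
orthogonal to $\ran G^\pm$. Then return $(G^+)^{-1}y^++(G^-)^{-1}y^-$. The
domains of $G^\pm$ stay in $\cV^\pm$ for the same reason as in (a). At the end,
$\cV_\Lambda$ and $\cV_\Lambda^\perp$ are separable and infinite-dimensional, so
$G^+$ and $G^-$ extend to unitary maps from these spaces onto $\cK$. Their
direct sum is the required $G_i$.
\end{proof}

For the rest of this section, set
\begin{equation}\label{defGrid}
\rho=16^n,\qquad m=\left\lfloor\frac{\log_2(R/3)}{4n}\right\rfloor\ge1,\qquad
J_0=\{0,\ldots,m\}^n,\qquad Q=(m+1)^n .
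\end{equation}
Then $3\rho^m\le R$ and $Q\ge2n$. Define two functions on $\Z^n$ by
\[
\omega_1(\Delta)=\max\{0,1+\bar\Delta\}\,\rho^{-\max_i\Delta_i},\qquad
\omega_2(\Delta)=\rho^{-\|\Delta\|_\infty}.
\]
The second lemma locates a poorly explored grid point.

\begin{lemma}\label{lemAverage}
Let $L\subset\Z^n$ have at most $2Q$ elements, and let $\sigma_s\ge0$ satisfy
$\sum_{s\in L}\sigma_s^2\le|L|+2T$ for some $T\ge0$. For each
$\omega\in\{\omega_1,\omega_2\}$ there is an $r\in J_0$ with
\[
\sum_{s\in L}\omega(s-r)\,\sigma_s\le4\sqrt{1+T/Q}.
\]
\end{lemma}
\begin{proof}
We first show that $\sum_\Delta\omega(\Delta)\le2$. In both cases $\omega(0)=1$.
If $\Delta\ne0$ and $\omega_1(\Delta)>0$, then $\bar\Delta\ge0$ and
$k=\max_i\Delta_i\ge1$. The integers $k-\Delta_i$ are nonnegative with sum at
most $nk$, so there are at most $\binom{nk+n}{n}\le4^{nk}$ such $\Delta$ for
each $k$. Also $1+\bar\Delta\le1+nk\le2^{nk}$. These $\Delta$ therefore
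contribute at most $\sum_{k\ge1}2^{-nk}\le1$. For $\omega_2$, the nonzero
$\Delta$ contribute at most
$\sum_{k\ge1}(2k+1)^n16^{-nk}\le\sum_{k\ge1}(3/16)^{nk}\le1$.

By the Cauchy-Schwarz inequality, $\sum_s\sigma_s\le2Q\sqrt{1+T/Q}$. Averaging
over the $Q$ points $r\in J_0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thmMain}}

Only part 2 remains. Fix a deterministic method with budget $N$. The proof has
four parts: we run the method, choose the loads, estimate the norms of the
solution, and examine the candidates.

\medskip\noindent\underline{Part 1. Running the method}

\smallskip\noindent
Let $o^i=(nm+1)e_i\in\Z^n$, and set
\[
J=J_0\cup\{o^1,\ldots,o^n\},\qquad\nu=4\sqrt{1+2nN/Q},\qquad\tau=\rho^m/\nu^2 .
\]
Each $\cH_i$ is a copy of $\R^J\oplus\cK\oplus\cK$. For $\theta$ in the unit
simplex of $\R^J$, let $\xi_i(\theta)\in\R^J$ have the entries
$\theta_s\rho^{s_i}/\nu$. Define
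\[
f(z)=-\tau\sum_{s\in J}\theta_s\bar s
\]
if, for some $\theta$ in the simplex, each $z_i$ lies in $\cU^+$ and has port
component $\xi_i(\theta)$. Otherwise let $f(z)=+\infty$. This function is
closed, proper and convex, and it is disclosed to the method.

Answer the evaluations by Lemma~\ref{lemResist}, with a separate network for
each block. When the method stops, split the component $z_i$ of each candidate
in the network of block $i$. The networks now have at most $N+nN\le2nN$ links in
total. For $s\in J$, let
\[
\sigma_s^2=1+2\sum\ip{d_t}{e_s}^2,
\]
where the sum runs over all these links. The numbers $\sigma_s$ remain fixed
from now on. The $d_t$ are unit vectors, so $\sum_s\sigma_s^2\le|J|+4nN$.
By~\eqref{eqPhi}, the current maps of each block satisfy
$\|\Phi_i^\pm e_s\|\le\sigma_s$. Lemma~\ref{lemAverage} provides $r\in J_0$ with
\begin{equation}\label{eqChoice}
\sum_{s\in J}\omega_1(s-r)\,\sigma_s\le\nu .
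\end{equation}

Consider a candidate with $z\in\dom f$, and let $\theta$ be its simplex vector.
Lemma~\ref{lemPorts}(2) gives $\theta_s\rho^{s_i}/\nu\le\sigma_s\|z_i^-\|$.
Whatever links and loads we add later, $\|z_i^-\|$ is the distance from $z_i$ to
the final subspace $\cV_{\Lambda_i}$. By~\eqref{eqDist}, every candidate with
finite error in the final instance will therefore satisfy
\begin{equation}\label{eqTheta}
\theta_s\le\nu\,\sigma_s\,\rho^{-s_i}\|u_i\|
\qquad\text{for all }s\in J\text{ and all }i .
\end{equation}

\medskip\noindent\underline{Part 2. The loads and the Kuhn-Tucker point}

\smallskip\noindent
Let $U=\{s\in J\mid s\ne r,\ \bar s\ge\bar r\}$. Partition $U$ into
$U_1,\ldots,U_n$ by assigning each $s$ to an index $i$ that maximizes $s_i-r_i$.
Note that $o^i\in U_i$. For a number $\eta>0$ to be chosen below, take the loads
\[
\Lambda_i=\big\{\xi\in\R^J\;\big|\;
\rho^{-s_i}\xi_s=\eta\,\rho^{-r_i}\xi_r\ \text{ for all }s\in U_i\big\}.
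\]
By Lemma~\ref{lemPorts}(1), the feasible points are given by
$z_i=\Phi_i^+\xi_i(\theta)$, where $\theta$ lies in the simplex and
$\theta_s=\eta\theta_r$ for all $s\in U$. Any mass on $U\cup\{r\}$ is thus
distributed in fixed proportions, under which the mean of $\bar s$ is
\[
\chi=\frac{\bar r+\eta\sum_{s\in U}\bar s}{1+\eta|U|}\ge\bar r .
\]
All other $s\in J$ have $\bar s\le\bar r-1$. Hence the unique optimal $\theta^*$
has support $U\cup\{r\}$, and $F^*=-\tau\chi\le-\tau\bar r$.

Next let $w$ be a multiplier, so that $w_i\in\cV_{\Lambda_i}^\perp$ and $z^*$
minimizes $f+\ip{w}{\cdot}$. This function is bounded below only if each $w_i$
lies in $\cU^-$. By Lemma~\ref{lemPorts}(1), we then have $w_i=\Phi_i^-y_i$ with
$y_i\in\Lambda_i^\perp$. That is,
\[
y_i=\frac{\rho^m}{\nu}\sum_{s\in U_i}\mu_s
\big(\rho^{-s_i}e_s-\eta\rho^{-r_i}e_r\big)
\]
for some scalars $\mu_s$. The remaining condition is that $\theta^*$ maximize
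$\sum_s\theta_s\bar s-\sum_{s\in U}\mu_s(\theta_s-\eta\theta_r)$ over the
simplex. The coefficients of this linear function must be equal on the support
of $\theta^*$, and its value at $\theta^*$ is $\chi$. This forces
$\mu_s=\bar s-\chi$. Conversely, this choice makes the coefficients equal to
$\chi$ on $U\cup\{r\}$ and smaller elsewhere. The Kuhn-Tucker point therefore
exists and is unique. The same formulas hold if further links are appended.

\medskip\noindent\underline{Part 3. The norms of the solution}

\smallskip\noindent
As $\eta\to0$, we have $\theta^*\to e_r$ and $\mu_s\to\bar s-\bar r$.
By~\eqref{eqChoice}, the limit $(z^\circ,w^\circ)$ of the Kuhn-Tucker point
satisfies
\[
\|z_i^\circ\|\le\frac{\sigma_r\rho^{r_i}}{\nu}\le\rho^{r_i},\qquad
\|w_i^\circ\|\le\frac{\rho^{m-r_i}}{\nu}\sum_{s\in U_i}
(\bar s-\bar r)\rho^{-(s_i-r_i)}\sigma_s\le\rho^{m-r_i}.
\]
We also need a lower bound on the multipliers. In block $i$, append links with
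direction $e_{o^i}$ until $\|w_i^\circ\|$ first exceeds $\rho^{m-r_i}$.
By~\eqref{eqPhi}, such a link leaves $\|z_i^\circ\|$ unchanged. It increases
$\|w_i^\circ\|^2$ by a fixed positive amount, since $\overline{o^i}>\bar r$, and
by a factor of at most $3$. The process thus stops with
$\rho^{m-r_i}<\|w_i^\circ\|<2\rho^{m-r_i}$.

The networks are now final. By continuity, we can fix $\eta>0$ so small that
\begin{equation}\label{eqNorms}
D_i\le3\rho^{r_i},\qquad\rho^{m-r_i}\le W_i\le3\rho^{m-r_i}
\qquad\text{for all }i .
\end{equation}
Since $3\rho^m\le R$, the Kuhn-Tucker point is $R$-bounded. Take realizations as
in Lemma~\ref{lemResist}. They agree with all the answers, so on this instance
the method returns the candidates of Part 1.

\medskip\noindent\underline{Part 4. No candidate is accurate}

\smallskip\noindent
Suppose that a candidate has error at most $\varepsilon$, and put
$\alpha=9n\varepsilon\nu^2$. By~\eqref{eqNorms}, we have
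$\varepsilon\sum_iD_iW_i\le9n\varepsilon\rho^m=\alpha\tau$. Lemma~\ref{lemErr}
then gives
\[
\sum_s\theta_s\bar s\ge\bar r-\alpha,\qquad
\|u_i\|\le9n\varepsilon\rho^{r_i}\quad\text{for all }i .
\]
Inserting the second inequality into~\eqref{eqTheta} and choosing the best $i$
yields $\theta_s\le(\alpha/\nu)\,\sigma_s\,\rho^{-\max_i(s_i-r_i)}$. Therefore,
by~\eqref{eqChoice},
\[
1-\alpha\le\sum_s\theta_s(1+\bar s-\bar r)
\le\frac{\alpha}{\nu}\sum_s\omega_1(s-r)\,\sigma_s\le\alpha .
\]
Thus $144n\varepsilon(1+2nN/Q)=\alpha\ge1/2$. Since $144n\varepsilon\le1/4$, it
follows that $N\ge Q/(1152n^2\varepsilon)$. This contradicts~\eqref{eqLower}.
\qed

\section{Extensions}

\subsection{Short Lists and Randomized Methods}

Theorem~\ref{thmMain} credits a method with its best candidate, although the
method may be unable to recognize that candidate. We now limit the number of
candidates and allow randomization. The problems in this subsection are
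finite-dimensional and have $G_i=I$. We measure errors relative to the
Kuhn-Tucker point of minimum norm, which is assumed to be $R$-bounded. A method
has \emph{success probability $\pi$} if, on every such problem, it returns a
candidate with error at most $\varepsilon$ with probability at least $\pi$.

\begin{theorem}\label{thmList}
Let $m\ge1$ be an integer. Suppose that a randomized method in setting
\textup{(I)} has budget $N$, returns at most $M$ candidates, and has success
probability $\pi$. If
\begin{equation}\label{eqListCond}
24\,n\,\varepsilon N<(R/2)^{1/m}-1,
\end{equation}
then $M\ge\pi(m+1)^n$.
\end{theorem}
\begin{proof}
We use one rope per block, with $m+1$ possible conditions at its far end. To
hide the far end, we use random directions and slightly slack links, following
Woodworth and Srebro~\cite{WS}.

\emph{The instances.} In this proof, let $\rho=(R/2)^{1/m}>1$ and
$\nu=\sqrt{2N+1}$. For $j=0,\ldots,m$, let $\delta_j=\rho^j/\nu$ and
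$\lambda_j=\rho^{m-j}/\nu$. Let $h:\R\to\R$ be a convex piecewise linear
function with slope $-\lambda_0$ on $(-\infty,\delta_1)$ and slope $-\lambda_j$
on $(\delta_j,\delta_{j+1})$ for $j\ge1$, where $\delta_{m+1}=\infty$. Let
$\cH_i=\R\oplus\R^\ell\oplus\R^\ell$ with $\ell>N$. Set $f(z)=\sum_ih(\xi_i)$ if
each $z_i$ has the form $(\xi_i,a_i,a_i)$, and $f(z)=+\infty$ otherwise.

For each block, independently draw a uniformly distributed orthonormal system
$\kappa_1,\ldots,\kappa_N$ in $\R^\ell$ and a uniform label
$j\in\{0,\ldots,m\}$. We omit the block index from this notation. Put
$\eta=\delta_0/(N+1)$ and
\[
c_1=(1,-\kappa_1,0),\qquad c_t=(0,-\kappa_t,\kappa_{t-1})\quad(2\le t\le N),
\qquad c_{N+1}=(0,0,\kappa_N).
\]
Let $g_i$ be the indicator function of
\[
C_j=\big\{\zeta\;\big|\;\|\zeta\|\le R,\ \ \ip{c_t}{\zeta}\le\eta\ \ (t\le N),\ \
\ip{c_{N+1}}{\zeta}\le\delta_j-N\eta\big\}.
\]
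The vector $c=\sum_tc_t$ has norm $\nu$. It satisfies $\ip{c}{(\xi,a,a)}=\xi$,
and $\ip{c}{\zeta}\le\delta_j$ on $C_j$.

Let $z_i^*=(\delta_j,a,a)$ with $a=\sum_t(\delta_j-t\eta)\kappa_t$, and let
$w_i^*=\lambda_jc$. All linear constraints of $C_j$ are active at $z_i^*$, and
$\|z_i^*\|\le\rho^j<R$. Also $-\lambda_j\in\partial h(\delta_j)$, so these
vectors form a Kuhn-Tucker point. It has minimum norm. Indeed, every solution
makes all the linear constraints active, and so has the form $z_i^*+(0,a',a')$
with $a'$ orthogonal to the $\kappa_t$. Every multiplier has the form
$\lambda c$ with $-\lambda\in\partial h(\delta_j)$, so $\lambda\ge\lambda_j$. We
have
\[
D_i\le2\rho^j\le R,\qquad\rho^{m-j}\le W_i\le2\rho^{m-j}\le R,\qquad
\sum_iD_iW_i\le4n\rho^m .
\]

\emph{A candidate serves at most one label vector.} Fix the orthonormal systems.
The problem is separable, so the numerator of~\eqref{defErr} is a sum over the
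blocks. By the proof of Lemma~\ref{lemErr}, the term of block $i$ is at least
$W_i\|u_i\|\ge0$. If the error is at most $\varepsilon$, then each term is at
most $4n\varepsilon\rho^m$. Suppose that this holds for two label vectors whose
labels in block $i$ are $j<j'$, and put $\alpha=4n\varepsilon\nu^2$. Accuracy
for the label $j$ gives $x_i\in C_j$ and $\|u_i\|\le4n\varepsilon\rho^j$, so
\[
\xi_i\le\delta_j+\nu\|u_i\|\le(1+\alpha)\delta_j .
\]
Accuracy for the label $j'$ gives
\[
\alpha\lambda_j\delta_j=4n\varepsilon\rho^m\ge h(\xi_i)-h(\delta_{j'})
\ge h(\xi_i)-h(\delta_{j+1})\ge\lambda_j(\rho\,\delta_j-\xi_i).
\]
Together these imply $\rho-1\le2\alpha\le24n\varepsilon N$, contrary
to~\eqref{eqListCond}.

\emph{The labels stay hidden.} Run the method against a simulated oracle, which
answers the $t$th projection in a block by projecting onto
\[
\{\zeta\mid\|\zeta\|\le R,\ \ip{c_k}{\zeta}\le\eta\ \ (k\le t)\}.
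\]
This run does not depend on the labels. The displayed set contains every $C_j$,
so the answer $\zeta=(\xi,a,b)$ is correct whenever it lies in $C_j$. Since
$\delta_j-N\eta\ge\eta$, this holds for all $j$ if
\begin{equation}\label{eqSmall}
|\ip{a}{\kappa_k}|\le\eta/2\quad(k>t),\qquad
|\ip{b}{\kappa_k}|\le\eta/2\quad(k\ge t).
\end{equation}
Condition on the seed, on the systems of the other blocks, and on
$\kappa_1,\ldots,\kappa_{t-1}$. This determines the query. By the optimality
conditions of the projection, the query is a positive multiple of $\zeta$ plus a
combination of $c_1,\ldots,c_t$. Hence the component of $b$ orthogonal to
$\kappa_1,\ldots,\kappa_{t-1}$ lies on a line determined by the conditioning,
and its norm is at most $R$. For $k\ge t$, the vector $\kappa_k$ is uniform on
the unit sphere of a space of dimension at least $\ell-N$. So
$\mathbb{E}\ip{b}{\kappa_k}^2\le R^2/(\ell-N)$. Conditioning also on $\kappa_t$
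determines $a$, and gives the same bound for $\ip{a}{\kappa_k}$ with $k>t$. By
Chebyshev's inequality, \eqref{eqSmall} holds for all answers with probability
tending to $1$ as $\ell\to\infty$.

On that event the true run equals the simulated run. The candidates of the
simulated run are independent of the labels and serve at most $M$ of the
$(m+1)^n$ label vectors. Letting $\ell\to\infty$ gives $\pi\le M/(m+1)^n$.
\end{proof}

\begin{corollary}\label{corList}
Let $R>2$, and consider a randomized method in setting \textup{(I)} with budget
$N$, at most $M$ candidates and success probability $\pi$.
\begin{enumerate}
\item If $q=\lfloor M^{1/n}\rfloor$ and $\pi>M/(q+1)^n$, then
$N\ge\big((R/2)^{1/q}-1\big)/(24n\varepsilon)$.
\item We always have
$M\ge\pi\big(\log(R/2)/\log(1+24n\varepsilon N)\big)^n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, take $m=q$ in Theorem~\ref{thmList}. For part 2, let $X$ be the
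ratio of logarithms. The claim is trivial if $X\le1$. Otherwise take
$m=\lceil X\rceil-1$, for which~\eqref{eqListCond} holds.
\end{proof}

For fixed $n$ and $M$ and for $R\ge2^{q+1}$, part 1 matches the
cost~\eqref{eqGridCost} of grid search up to a constant factor. In particular, a
method that returns one point needs $\Theta(R/\varepsilon)$ evaluations, which
is the cost of Algorithm~\ref{algFixed} with all weights equal to one. Part 2
with $M=N$ shows that for fixed $n$, $\varepsilon$ and $\pi>0$, a randomized
method needs a budget of $\Omega((\log R/\log\log R)^n)$, even when it is
credited with its best iterate.

\subsection{Monotone Inclusions and Residuals}

Problem~\eqref{probMono} has no objective function, so we measure residuals
instead. Proximal steps are now resolvent steps, and a candidate is a tuple
$(z,z',x,w)$. If $z'\in Az$ and $w_i\in B_ix_i$ for all $i$, we put $u=x-Gz$,
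$v=z'+G^*w$, and
\[
\res(z,z',x,w)=\frac{\sum_i\big(D_i\|v_i\|+W_i\|u_i\|\big)}{\sum_iD_iW_i}.
\]
Otherwise the residual is $+\infty$.

\begin{theorem}\label{thmMono}
Let $n$, $R$ and $\varepsilon$ be as in Theorem~\ref{thmMain}. Under
Assumption~\ref{assMain}, a grid search with at most
$30n\varepsilon^{-1}(4(\log_2R)/n)^n$ evaluations returns, for each $R$-bounded
$p^*\in\cS$, a candidate with residual at most $\varepsilon$. Conversely, for
every deterministic method in setting \textup{(I)} or \textup{(II)} whose budget
satisfies~\eqref{eqLower}, there is an instance of~\eqref{probMono} on which all
its candidates have residual greater than $\varepsilon$. This instance satisfies
Assumption~\ref{assMain}, its Kuhn-Tucker point is unique, and its operators
have affine graphs.
\end{theorem}
\begin{proof}
For the upper bound, use $q=\lceil(\log_2R)/n\rceil$, run
$\lceil4R^{1/q}/\varepsilon\rceil$ iterations per grid point, and
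apply~\eqref{eqResBound}.

For the lower bound, we return to the notation~\eqref{defGrid} and put
\[
L=J_0\cup\{-(m+1)e_i,\ (2m+1)e_i\mid i=1,\ldots,n\},\qquad J=L\times\{+,-\},
\]
and $\nu=4\sqrt{1+3nN/Q}$. Note that $|L|\le2Q$. Declare that $z'\in Az$ if
$z_i\in\cU^+$ and $-z_i'\in\cU^-$ for all $i$, and their respective port
components $\xi_i$ and $y_i$ satisfy, for each $s\in L$ and some $t_s\in\R$,
\begin{gather}
\nu\sum_i\big(\rho^{-s_i}\xi_{i,s,+}+\rho^{s_i-m}y_{i,s,-}\big)=1,
\label{eqSource}\\
y_{i,s,+}=t_s\rho^{-s_i},\qquad\xi_{i,s,-}=t_s\rho^{s_i-m}
\qquad(i=1,\ldots,n).\nonumber
\end{gather}
Up to a sign, this port relation is a partial inverse~\cite{Spingarn} of the
normal cone of an affine subspace. Differences of its solutions satisfy
$\sum_i\ip{\Delta\xi_i}{\Delta y_i}=0$, and its graph has the same dimension as
the port space, so it is maximal monotone. On the remaining components, $A$ is
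the normal cone of a closed subspace. Hence $A$ is maximal monotone.

Let $B_i=\partial g_i$, and answer the evaluations by Lemma~\ref{lemResist}.
Afterwards split $z_i$ and $-z_i'$ for each candidate and block. There are at
most $3nN$ links. Define $\sigma_s$ as before, summing over both coordinates
$(s,+)$ and $(s,-)$. Lemma~\ref{lemAverage} gives $r\in J_0$ with
$\sum_s\omega_2(s-r)\sigma_s\le\nu$. By Lemma~\ref{lemPorts}(2), every candidate
with finite residual in the final instance satisfies
\begin{equation}\label{eqBoth}
|\xi_{i,r,+}|\le\sigma_r\|u_i\|,\qquad|y_{i,r,-}|\le\sigma_r\|v_i\| .
\end{equation}
The second inequality uses $\|v_i\|\ge\dist(-z_i',\cV_{\Lambda_i}^\perp)$.

For each $s\in L$, choose an $i$ that maximizes $|s_i-r_i|$. Give $s$ the type
$(i,+)$ if $s_i\le r_i$, and the type $(i,-)$ otherwise. Let $\Lambda_i$ be
spanned by the $e_{s,+}$ for which $s$ has type $(i,+)$ and the $e_{s,-}$ for
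which $s$ does not have type $(i,-)$. By Lemma~\ref{lemPorts}(1), Kuhn-Tucker
points correspond to solutions of the port relation with $\xi_i\in\Lambda_i$ and
$y_i\in\Lambda_i^\perp$. These conditions force $t_s=0$ and leave exactly one
nonzero term in~\eqref{eqSource}. It is $\xi_{i,s,+}=\rho^{s_i}/\nu$ for type
$(i,+)$, and $y_{i,s,-}=\rho^{m-s_i}/\nu$ for type $(i,-)$. The Kuhn-Tucker
point is thus unique, and the choice of $r$ gives $\|z_i^*\|\le\rho^{r_i}$ and
$\|w_i^*\|\le\rho^{m-r_i}$.

The points $-(m+1)e_i$ and $(2m+1)e_i$ have the types $(i,+)$ and $(i,-)$. Links
in the two corresponding coordinate directions increase only $\|z_i^*\|$ and
only $\|w_i^*\|$, respectively. Appending them as in Part 3 of the proof of
Theorem~\ref{thmMain}, we obtain $\rho^{r_i}\le D_i\le3\rho^{r_i}$ and
$\rho^{m-r_i}\le W_i\le3\rho^{m-r_i}$. If a candidate had residual at most
$\varepsilon$, then~\eqref{eqSource} for $s=r$, \eqref{eqBoth} and
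$\sigma_r\le\nu$ would give
\[
1\le\nu^2\rho^{-m}\sum_i\big(W_i\|u_i\|+D_i\|v_i\|\big)
\le9n\varepsilon\nu^2=144n\varepsilon\,(1+3nN/Q).
\]
This implies $N\ge Q/(576n^2\varepsilon)$, contrary to~\eqref{eqLower}.
\end{proof}

\subsection{Open Questions}

We have not determined the exact randomized complexity when all iterates count.
Corollary~\ref{corList}(2) gives the exponent $n$, but it loses a factor
$(\log\log R)^n$ and lacks the factor $1/\varepsilon$ of Theorem~\ref{thmMain}.
The resisting oracle of Lemma~\ref{lemResist} chooses its directions after
seeing the queries, so it does not directly give a hard distribution. The two
bounds in Theorem~\ref{thmMain} also differ by a factor exponential in $n$.
Finally, our instances have high dimension, and it would be useful to know how
the cost of tuning changes when the dimension is bounded.

\end{document}
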